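\documentclass[letterpaper,10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\bs{\boldsymbol}
\def\mbb{\mathbb}

\title{\bf A square-root law for multi-stage General Lotto games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitors often build up their positions over many periods, each watching and answering the other. We study General Lotto games in which both players commit resources publicly and irreversibly over any number of stages. The common battlefield values and the head starts are arbitrary, as are the two known budget schedules, provided they are not identical. Our main result is an explicit formula for the value, with an error bound that does not grow with the number of stages. The error vanishes as individual battlefields and simultaneous commitments become small. Large simultaneous commitments cause no error if they stay away from the turning points of the net budget. The schedules enter the formula through just three numbers: the maximum and minimum of the cumulative net budget, and the alternating sum of the square roots of its successive swings. When both players have positive real-time budgets of arbitrary size in the last stage, we also reduce the game, with an explicit error bound, to a sequence of scalar decisions. Finally, we quantify the relative effectiveness of early and late resources and solve an investment problem.
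\end{abstract}

\section{Introduction}

A defender hardens a network over several budget cycles while an attacker accumulates footholds in it. Two campaigns build organizations district by district as their donations arrive. In such settings resources cannot be withdrawn once placed, and the opponent sees them before making its next move. The outcome therefore depends on when each side spends, as well as on how much.

Chandan, Paarporn, Alizadeh and Marden \cite{CPAM} studied this dependence in a two-stage General Lotto game. One player publicly pre-allocates resources to the battlefields, and then both players simultaneously allocate real-time resources. They computed the equilibrium payoff and showed that, when each type is used alone, matching a real-time budget takes at least twice as large a pre-allocated budget. They left open what happens when both players pre-allocate.

In this paper both players may allocate in each of $T$ stages, and we ask how much of the total value a given pair of budget schedules secures. Backward induction is unpromising. The state is the vector of leads on all battlefields, and the payoff is neither convex nor concave in it. Moreover, a player must repeatedly decide which battlefields to give up, so the proportional allocation of \cite{CPAM} is no longer optimal. The answer is nevertheless simple.

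\smallskip\noindent\textbf{Our Contributions:} Follow the cumulative difference between the budgets of players $A$ and $B$, which we assume is not identically zero. Let $h$ be its maximum and $-\ell$ its minimum. The path swings from one of these extremes to the other, then back to the furthest point it still reaches, and so on, with swing sizes $\sigma_1>\sigma_2>\cdots$. Our main result (Theorem~\ref{thm:main}) expresses the value, for arbitrary head starts, in terms of $h$, $\ell$ and
\[
\sqrt{\sigma_1}-\sqrt{\sigma_2}+\sqrt{\sigma_3}-\cdots .
\]
The error is at most $2\sqrt{\delta/(h+\ell)}+6\sqrt{\bar w}$ for every $T$. Here $\bar w$ is the largest share of value on one battlefield, and $\delta$ is at most the largest budget that both players hold in the same stage. The bound is achieved by explicit pure strategies. Thus, in the limit of small battlefields, we solve the game when the players move in any order, and also when they move simultaneously in small installments.

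Without head starts the formula has two cases, like that of the classic General Lotto game (Corollary~\ref{cor:closed}). After the first swing, it assigns to a resource a marginal value inversely proportional to the square root of the swing in which it arrives (Corollary~\ref{cor:marginal}).

When both real-time budgets are large, $\delta$ is large too. For this regime we give a second characterization, as a nested optimization with one scalar for each stage that survives a cancellation rule (Theorem~\ref{thm:realtime}). It is accurate when battlefields and simultaneous pre-allocations are small. Neither theorem determines the value when, for instance, both players make one large simultaneous pre-allocation and then play the real-time stage.

\smallskip\noindent\textbf{Related works:} One-shot Colonel Blotto and General Lotto games are analyzed in \cite{Roberson,Hart}, and with exogenous head starts by Vu and Loiseau \cite{Vu}. The closest works are \cite{CPAM} and its extension \cite{PCAM}, which adds a Stackelberg investment game where the second player answers once with a pre-allocation of its own. See \cite{Survey} for a recent survey. Other dynamic models contest one battlefield per stage \cite{Anbarci} or move resources on a graph \cite{Shishika}, whereas here resources accumulate in place.

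Our game is also related to vote buying. Groseclose and Snyder \cite{GS} solve a game with one move per buyer. The idea of raising a coalition to a common level, which our strategies use, is theirs. Dekel, Jackson and Wolinsky \cite{DJW} allow alternating offers with no deadline and no per-round budgets. We know of no earlier formula for an arbitrary number of stages with prescribed budgets. Among our tools, Lemma~\ref{lem:retreat} is an elementary inequality of Brunn--Minkowski type. The order used in Appendix~\ref{app:realtime} is prospect stochastic dominance \cite{Levy}, and the cancellation rule is the rainflow rule of fatigue analysis \cite{Endo}.

\section{Problem formulation}

Players $A$ and $B$ compete over $n$ battlefields with common values $w_b>0$, normalized so that $\sum_b w_b=1$. Let $\bar w=\max_b w_b$. Battlefield $b$ carries a head start $p_b\in\mbb R$, which favors $A$ when positive. In stage $t\in\{1,\dots,T\}$ the players have budgets $A_t,B_t\ge0$, which cannot be carried forward. All of these data are common knowledge.

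\smallskip\noindent -- \emph{Stages $1,\dots,T-1$ (pre-allocation):} The players simultaneously choose, possibly at random, $\bs x_t,\bs y_t\in\mbb R^n_+$ with $\|\bs x_t\|_1\le A_t$ and $\|\bs y_t\|_1\le B_t$. Both choices are then revealed.

\smallskip\noindent -- \emph{Stage $T$ (real time):} The players simultaneously choose $\bs x_T,\bs y_T\in\mbb R^n_+$. The budgets $R_A:=A_T$ and $R_B:=B_T$ need only be met in expectation, given the history.

\smallskip Player $A$ wins $w_b$ if $p_b+\sum_t(x_{t,b}-y_{t,b})$ is positive, and $B$ wins it if this lead is negative. Ties are divided arbitrarily. A relative effectiveness parameter can be absorbed into $B_t$. The game of \cite{CPAM} is the case $T=2$, $B_1=0$, $\bs p=\bs 0$.

A player \emph{guarantees} $v$ if, for every $v'<v$, it has a strategy whose expected payoff is at least $v'$ against all opposing strategies. The game has \emph{value $v$ within $\varepsilon$} if $A$ guarantees $v-\varepsilon$ and $B$ guarantees $1-v-\varepsilon$. In that case the lower value, the upper value and any equilibrium payoff of $A$ all lie within $\varepsilon$ of $v$. We write $z_+=\max\{z,0\}$.

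\section{Main results}

We first define the features of the schedule that matter. Let
\[
S_t=\sum_{s=1}^t(A_s-B_s),\qquad h=\max_{0\le t\le T}S_t,\qquad \ell=-\min_{0\le t\le T}S_t,\qquad \rho=h+\ell,
\]
where $S_0=0$. Suppose $\rho>0$, i.e., the two schedules differ.

Let $\tau_0<\tau_1$ be the last time that $S$ equals $h$ and the last time that it equals $-\ell$, in chronological order. While $\tau_j<T$, let $\tau_{j+1}$ be the last time $t>\tau_j$ that maximizes $|S_t-S_{\tau_j}|$. This process ends at $\tau_K=T$. The $j$th \emph{swing} is the passage from $S_{\tau_{j-1}}$ to $S_{\tau_j}$. Its \emph{range} is the closed interval between these levels, which contains $S_t$ for all $t\ge\tau_{j-1}$. Its \emph{size} $\sigma_j$ is the length of that interval. Swings alternate in direction, and $\rho=\sigma_1>\dots>\sigma_K>0$. Put
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{j=1}^K(-1)^{j-1}\sqrt{\sigma_j},\qquad
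(\Gamma_A,\Gamma_B)=\begin{cases}(\Gamma,\sqrt\rho-\Gamma)&\text{if the first swing is upward},\\(\sqrt\rho-\Gamma,\Gamma)&\text{otherwise.}\end{cases}
\end{equation}
Thus $\Gamma_A,\Gamma_B\ge0$ and $\Gamma_A+\Gamma_B=\sqrt\rho$.

Stage $t$ belongs to swing $j$ if $\tau_{j-1}<t\le\tau_j$. The stages $t\le\tau_0$ are assigned to swing $1$. The \emph{overshoot} $\delta$ is the least nonnegative number such that, for every $t$, both $S_{t-1}+A_t$ and $S_{t-1}-B_t$ lie within $\delta$ of the range of the swing of stage $t$. Since that range contains $S_{t-1}$ and $S_t$,
\begin{equation}\label{eq:delta}
\delta\le\max_t\min\{A_t,B_t\}.
\end{equation}
Finally, the head starts enter through
\[
D(m,r)=\min\Big\{\sum_b\chi_b(rw_b-p_b)_+:\ \bs\chi\in[0,1]^n,\ \sum_b\chi_bw_b=m\Big\}.
\]
This is the cost to $A$ of bringing its most favorable share $m$ of the value to a lead of at least $r$ per unit of value. It is computed by sorting the ratios $p_b/w_b$.

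\begin{theorem}\label{thm:main}
Consider any instance with $\rho>0$, and let
\begin{equation}\label{eq:Phi}
\Phi=\sup_{m\in[0,1],\ r>0}\left\{m-\frac1r\Big(\sqrt{\max\{D(m,r),h\}+\ell}-\Gamma_A\Big)^2\right\}.
\end{equation}
The game has value $\Phi$ within
\[
\varepsilon=2\sqrt{\delta/\rho}+\min\big\{(K+1)\bar w,\ 6\sqrt{\bar w}\big\},
\]
and both players obtain their guarantees with pure strategies.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Each player chooses a set of battlefields and a target lead, and spends only on restoring that lead. When a swing against it ends, it gives up its worst battlefields and lowers the target. A geometric identity shows that the resulting guarantees of the two players match.

If at most one player has a positive budget in each stage, then $\delta=0$. If two fixed, different flows of resources are delivered in $T$ simultaneous installments of size $O(1/T)$, then $\sqrt{\delta/\rho}=O(T^{-1/2})$. The order $\sqrt{\delta/\rho}$ cannot be improved (Appendix~\ref{app:sharp}). When the last budgets must also be met surely, the proof gives the guarantees on every play. The theorem then identifies the winner under weighted majority rule whenever $|\Phi-\frac12|>\varepsilon$.

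\begin{corollary}\label{cor:closed}
Suppose $\bs p=\bs0$ and $\rho>0$.
\begin{enumerate}
\item If $\ell>0$ and $\Gamma_A\sqrt\rho\le\ell$, then $\Phi=\Gamma_A^2/\ell$.
\item Otherwise, $\Phi=1-\Gamma_B^2/h$.
\end{enumerate}
\end{corollary}

For example, take the budgets $(8,0),(10,5),(12,0),(0,16),(9,0),(0,4)$. The swings have sizes $25,16,9,4$, and $\delta=0$ even though both players move in stage $2$. The value is
\[
1-\frac{(\sqrt{16}-\sqrt9+\sqrt4)^2}{25}=\frac{16}{25}
\]
within $5\bar w$. The closed form also gives the exchange rate between resources at different times.

\begin{corollary}\label{cor:marginal}
Suppose $\bs p=\bs0$ and $S_0,\dots,S_T$ are distinct. If stage $t$ belongs to swing $j\ge2$, then
\[
\frac{\partial\Phi}{\partial A_t}=\frac1{\sqrt{\sigma_j}}\min\Big\{\frac{\Gamma_A}{\ell},\frac{\Gamma_B}{h}\Big\},
\]
where a ratio with zero denominator is read as $+\infty$.
\end{corollary}

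At the margin, a resource in swing $j$ is therefore $\sqrt{\sigma_i/\sigma_j}$ times as effective as one in an earlier swing $i\ge2$. Delay within a swing is worth nothing.

We now allow real-time budgets $R_A,R_B>0$ of any size. Identify battlefield $b$ with a subinterval of $[0,1]$ of length $w_b$. A \emph{state} is a step function $f$ on $[0,1]$, giving $A$'s lead per unit of value. The initial state $f_0$ equals $p_b/w_b$ on battlefield $b$. With $U,V$ independent and uniform on $[0,1]$, define
\begin{equation}\label{eq:Pi}
L_f(\lambda,\mu)=\lambda R_A-\mu R_B+\int_0^1\mbb P\Big(f(s)+\frac U\lambda>\frac V\mu\Big)ds,\qquad \Pi(f)=\sup_{\mu>0}\inf_{\lambda>0}L_f(\lambda,\mu).
\end{equation}
For $e>0$ and $m\in(0,1]$, the \emph{leveling move} $\Lambda_{e,m}$ replaces $f$ by $\max\{f,r\}$ on a set of measure $m$ where $f$ is largest. The level $r\in\mbb R$ is chosen so that $\int f$ increases by $e$. For $e<0$, let $\Lambda_{e,m}f=-\Lambda_{-e,m}(-f)$.

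A \emph{reduced schedule} $(e_1,\dots,e_k)$ is obtained from $(A_t-B_t)_{t<T}$ by repeating the following operations until none applies:
\begin{itemize}
\item delete a zero, or replace two adjacent terms of the same sign by their sum;
\item replace three consecutive terms of alternating signs by their sum, if the middle term is no larger in absolute value than either of the others.
\end{itemize}

\begin{theorem}\label{thm:realtime}
Consider any instance with $R_A,R_B>0$. Let $(e_1,\dots,e_k)$ be a reduced schedule, and let $\delta'=\max_{t<T}\min\{A_t,B_t\}$, with $\delta'=0$ if $T=1$. The game has value
\[
\Psi=\operatorname*{opt}_{m_1\in(0,1]}\cdots\operatorname*{opt}_{m_k\in(0,1]}\ \Pi\big(\Lambda_{e_k,m_k}\cdots\Lambda_{e_1,m_1}f_0\big)
\]
within $k\bar w+\delta'/\min\{R_A,R_B\}$. Here the $j$th $\operatorname{opt}$ is a supremum if $e_j>0$ and an infimum if $e_j<0$.
\end{theorem}

This identifies a class of two-sided games that are governed by the one-sided formula.

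\begin{corollary}\label{cor:onesided}
Suppose $\bs p=\bs0$, $R_A,R_B>0$, and $0\le S_t\le P:=S_{T-1}$ for all $t<T$, with $P>0$. Then the game has value $\pi_A^*(P,R_A,R_B)$ within $\delta'/\min\{R_A,R_B\}$, where $\pi_A^*$ is the equilibrium payoff computed in \cite{CPAM} with $W=q=1$.
\end{corollary}

\section{Optimal investment decisions}

Suppose $\bs p=\bs0$ and $B$ will publicly deploy $Q$ resources. Player $A$ can buy $P$ resources to be placed beforehand at unit cost $c>0$, and $R$ resources to be placed afterwards at unit cost $1$. Its purchase is observed and must satisfy $cP+R\le X$. The schedule is $(P,0),(0,Q),(R,0)$, so the game has value $\Phi$ within $4\bar w$.

\begin{corollary}
Let $0<X<Q$. If $c\ge X/Q$, then $\Phi$ is maximized by $P=0$, $R=X$, and equals $X/Q$. If $c<X/Q$, then $\Phi$ is maximized by $R=X^2/Q$, $P=(X-R)/c$, and equals $1-c(Q-X)/X$.
\end{corollary}

\begin{proof}
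By Corollary~\ref{cor:closed}, $\Phi=R/(Q-P)$ if $P<Q$ and $\sqrt{RQ}\le Q-P$. Otherwise $\Phi=1-(\sqrt Q-\sqrt R)^2/P$. For $v\in(0,1)$, the least $R$ that gives $\Phi\ge v$ is thus $v(Q-P)$ for $P\le(1-v)Q$, and $(\sqrt Q-\sqrt{(1-v)P})_+^2$ for larger $P$. This function of $P$ is convex, with initial slope $-v$. Hence the least cost of achieving $v$ is $vQ$ if $c\ge v$. If $c<v$ it is $cQ/(c+1-v)$, attained at $R=c^2Q/(c+1-v)^2$. The least cost is continuous and strictly increasing in $v$, and setting it equal to $X$ gives the result.
\end{proof}

The threshold $X/Q$ for investing early is the same as for the weaker player in \cite{CPAM}, where $B$'s deployment is concealed.

\section{Conclusion}

We determined the value of two-sided multi-stage General Lotto games with distinct budget schedules, up to errors due to large battlefields and to large simultaneous moves near turning points. In that regime randomization is unnecessary, and the effect of timing is captured by the two extremes of the net budget and an alternating sum of square roots. Large simultaneous pre-allocations at turning points remain open, as do uncertain schedules and valuations that differ between the players.

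\begin{thebibliography}{99}\small
\bibitem{CPAM} R. Chandan, K. Paarporn, M. Alizadeh, and J. R. Marden, ``Strategic investments in multi-stage General Lotto games,'' arXiv:2209.06090, 2022.
\bibitem{Roberson} B. Roberson, ``The Colonel Blotto game,'' \emph{Economic Theory}, vol. 29, 2006.
\bibitem{Hart} S. Hart, ``Discrete Colonel Blotto and General Lotto games,'' \emph{International Journal of Game Theory}, vol. 36, 2008.
\bibitem{Vu} D. Q. Vu and P. Loiseau, ``Colonel Blotto games with favoritism: Competitions with pre-allocations and asymmetric effectiveness,'' \emph{ACM EC}, 2021, arXiv:2106.00617.
\bibitem{PCAM} K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, ``Reinforcement strategies in General Lotto games,'' arXiv:2308.14299, 2023.
\bibitem{Survey} K. Paarporn and J. R. Marden, ``Move over, Prisoner's Dilemma: Colonel Blotto has arrived,'' arXiv:2603.25979, 2026.
\bibitem{Anbarci} N. Anbarc\i, K. Cingiz, and M. S. Ismail, ``Proportional resource allocation in dynamic $n$-player Blotto games,'' arXiv:2010.05087, 2020.
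\bibitem{Shishika} D. Shishika, Y. Guan, M. Dorothy, and V. Kumar, ``Dynamic defender-attacker Blotto game,'' arXiv:2112.09890, 2021.
\bibitem{GS} T. Groseclose and J. M. Snyder, ``Buying supermajorities,'' \emph{American Political Science Review}, vol. 90, 1996.
\bibitem{DJW} E. Dekel, M. O. Jackson, and A. Wolinsky, ``Vote buying: Legislatures and lobbying,'' \emph{Quarterly Journal of Political Science}, vol. 4, 2009.
\bibitem{Levy} H. Levy and Z. Wiener, ``Stochastic dominance and prospect dominance with subjective weighting functions,'' \emph{Journal of Risk and Uncertainty}, vol. 16, 1998.
\bibitem{Endo} M. Matsuishi and T. Endo, ``Fatigue of metals subjected to varying stress,'' Japan Society of Mechanical Engineers, 1968.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, vol. 8, 1958.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

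Write $\Phi_A=\Phi$ and $D_A=D$. Define $\Phi_B$ and $D_B$ by exchanging the players, which replaces $(\bs p,h,\ell,\Gamma_A)$ by $(-\bs p,\ell,h,\Gamma_B)$. Both $\Phi_A$ and $\Phi_B$ lie in $[0,1]$; for the lower bound take $m=0$ and $r\to\infty$. Parts 1--3 show that $A$ guarantees $\Phi_A-\varepsilon$. By symmetry, $B$ guarantees $\Phi_B-\varepsilon$. Part 4 shows that $\Phi_A+\Phi_B=1$.

\medskip\noindent -- {\bf Part 1: Retreating.} Let $f$ be a state. The \emph{deficit} of a set $E\subseteq[0,1]$ at target $r$ is $\int_E(r-f)_+$. We write $|E|$ for the measure of $E$.

\begin{lemma}\label{lem:retreat}
Suppose $E$ has deficit at most $d$ at target $r$. Obtain $E'$ by removing from $E$ a subset of measure $u$ on which $f$ is lowest. For $s\ge0$, the deficit $d'$ of $E'$ at target $r-s$ satisfies $\sqrt{d'}\le(\sqrt d-\sqrt{us})_+$.
\end{lemma}

\begin{proof}
Assume $d'>0$. Let $a>0$ be the essential maximum of $r-s-f$ on $E'$, and let $\omega$ be the measure of the part of $E'$ where this function is positive. Then $a\omega\ge d'$. That part contributes $d'+s\omega$ to the original deficit, and $r-f\ge a+s$ on the removed set. Hence
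\[
d\ge d'+s\omega+ua+us\ge d'+2\sqrt{us\,d'}+us=(\sqrt{d'}+\sqrt{us})^2.\qedhere
\]
\end{proof}

\noindent -- {\bf Part 2: The strategy.} Number the upward swings $i=1,\dots,I$, where possibly $I=0$. Say the $i$th starts at time $t_i<T$ and rises from level $z_{i-1}$ to level $H_i$. Set $t_0=0$, $t_{I+1}=T$, $H_0=h$ and $z_I=S_T$. Then $-\ell=z_0\le\dots\le z_I\le H_I\le\dots\le H_0$. The definitions of $\Gamma_A$ and $\delta$ give
\begin{gather}
\Gamma_A=\sum_{i=1}^I\big(\sqrt{H_i-z_{i-1}}-\sqrt{H_i-z_i}\big)=\sum_{i=1}^I\int_{z_{i-1}}^{z_i}\frac{dz}{2\sqrt{H_i-z}},\label{eq:integral}\\
S_{t-1}+A_t\le H_i+\delta\qquad\text{for } t_i<t\le t_{i+1},\ 0\le i\le I.\label{eq:nowaste}
\end{gather}

\begin{lemma}\label{lem:strategy}
Let $m\in[0,1]$, $r>0$ and $d\ge\max\{D(m,r),h\}$. Choose numbers $d=C_0\ge C_1\ge\dots\ge C_I$ with $C_i\ge H_i$, and let $N$ be the number of strict inequalities in this chain. Put
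\[
G=\sqrt{d+\ell}+\sqrt\delta-\sum_{i=1}^I\int_{z_{i-1}}^{z_i}\frac{dz}{2\sqrt{C_i-z}}.
\]
Then $G\ge0$, and $A$ guarantees $m-G^2/r-(N+1)\bar w$ with pure strategies.
\end{lemma}

\begin{proof}
Define the nonnegative numbers
\[
\gamma_i=\sqrt{C_{i-1}+\delta-z_{i-1}}-\sqrt{C_i+\delta-z_{i-1}}\quad(1\le i\le I),\qquad \gamma_*=\sqrt{C_I+\delta-S_T}.
\]
By concavity, $\gamma_i$ does not decrease if $\delta$ is replaced by $0$. Also $\gamma_*\le\sqrt{C_I-z_I}+\sqrt\delta$. Summing gives $\gamma_*+\sum_i\gamma_i\le G$. We may assume $G^2/r<m$. Fix $G'>G$ with $G'^2/r<m$, and set $\kappa=r/G'$.

Player $A$ maintains a virtual state $f$, a set $E$ and a target $\hat r$. Initially $f=f_0$, $\hat r=r$, and $E$ is a set of measure $m$ where $f_0$ is largest. Let $\Delta$ denote the current deficit of $E$ at target $\hat r$. It starts at $D(m,r)\le d$. The strategy has two rules.

\smallskip\noindent\emph{Repair.} In stage $t$, $A$ adds $\min\{1,A_t/\Delta\}(\hat r-f)_+$ to $f$ on $E$, or nothing if $\Delta=0$. Its actual allocation to a battlefield is the integral of this increment over the battlefield. Afterwards it subtracts $y_{t,b}/w_b$ from $f$ on each battlefield $b$.

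\smallskip\noindent\emph{Retreat.} After stage $t_i$, for $1\le i\le I$, it removes from $E$ a set of measure $\gamma_i/\kappa$ where $f$ is lowest, and lowers $\hat r$ by $\kappa\gamma_i$. If $t_1=0$, the first retreat precedes play.

\smallskip The retreats are feasible, since they remove measure less than $G'/\kappa<m$ in total. We claim that from the $i$th retreat (or from the start, if $i=0$) through stage $t_{i+1}$, the deficit after stage $t$ satisfies
\begin{equation}\label{eq:invariant}
\Delta\le C_i+\delta-S_t,
\end{equation}
surely for $t<T$ and in expectation for $t=T$. This holds initially. Stage $t$ turns a deficit $\Delta$ into at most $(\Delta-A_t)_++\|\bs y_t\|_1$. By \eqref{eq:nowaste}, $C_i+\delta-S_{t-1}-A_t\ge0$, so the stage preserves \eqref{eq:invariant}. At the $i$th retreat we have $S_{t_i}=z_{i-1}$. Lemma~\ref{lem:retreat}, with $\sqrt{us}=\gamma_i$, then replaces $C_{i-1}$ by $C_i$ in the bound. This proves the claim.

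The final target satisfies $\hat r=\kappa(G'-\sum_i\gamma_i)>\kappa\gamma_*$. The part of $E$ where $f\le0$ has measure at most $\Delta/\hat r$, whose expectation is at most $\gamma_*^2/\hat r\le\gamma_*/\kappa$. So the expected measure of $\{f>0\}$ is at least
\[
m-\frac1\kappa\Big(\gamma_*+\sum_i\gamma_i\Big)\ge m-\frac{G'^2}{r}.
\]

It remains to pass from virtual to actual leads. Call a battlefield \emph{split} once $E$ has contained part of it but not all of it. On an unsplit battlefield, $f$ is constant and equals the actual lead divided by $w_b$. Break ties in $f$ one battlefield at a time. Then the initial choice of $E$ and each of the $N$ nonzero retreats split at most one new battlefield. The split battlefields therefore have total value at most $(N+1)\bar w$. Letting $G'\downarrow G$ completes the proof.
\end{proof}

\noindent -- {\bf Part 3: The error terms.} Write $G_0(d)=\sqrt{d+\ell}-\Gamma_A$, which is nonnegative for $d\ge h$. We give two choices of $C_1,\dots,C_I$, each satisfying $G\le G_0(d)+\eta$ with $\eta$ independent of $d$.

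The choice $C_i=H_i$ gives $\eta=\sqrt\delta$ and $N\le K$, by \eqref{eq:integral}.

For the second choice, fix an integer $M\ge1$. Let $C_i$ be the least of the numbers $S_T+(h-S_T)(j/M)^4$, $j=1,\dots,M$, that is at least $H_i$. Then $N\le M$. With $\zeta=\rho^{1/4}/M$, we have $(C_i-z)^{1/4}\le(H_i-z)^{1/4}+\zeta$ at $z=S_T$, and hence for all $z\le S_T$ by concavity. The inequality $\frac12(y^{-2}-(y+\zeta)^{-2})\le\zeta y^{-3}$ now gives, for $z<S_T$,
\[
\frac1{2\sqrt{H_i-z}}-\frac1{2\sqrt{C_i-z}}\le\zeta(H_i-z)^{-3/4}\le\zeta(S_T-z)^{-3/4}.
\]
The integral of the right side over $[-\ell,S_T]$ is at most $4\sqrt\rho/M$. So we may take $\eta=\sqrt\delta+4\sqrt\rho/M$.

Now fix $m,r$ and put $d=\max\{D(m,r),h\}$. Let $a=2\eta\sqrt\rho$. Since $D(m,r+a)\le D(m,r)+a$, Lemma~\ref{lem:strategy} applies to $(m,r+a,d+a)$. Since $d+\ell\ge\rho$, we have $G_0(d+a)\le G_0(d)+\eta$. For $\eta>0$, the Cauchy--Schwarz inequality gives
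\[
\frac{(G_0(d)+2\eta)^2}{r+a}\le\frac{G_0(d)^2}{r}+\frac{4\eta^2}{a}=\frac{G_0(d)^2}{r}+\frac{2\eta}{\sqrt\rho},
\]
and the outer inequality is trivial for $\eta=0$. Taking the supremum over $m$ and $r$ shows that $A$ guarantees $\Phi_A-2\eta/\sqrt\rho-(N+1)\bar w$.

The first choice thus loses at most $2\sqrt{\delta/\rho}+(K+1)\bar w$. The second, with $M=\lceil\sqrt{8/\bar w}\,\rceil$, loses at most $2\sqrt{\delta/\rho}$ plus
\[
8/M+(M+1)\bar w\le2\sqrt{8\bar w}+2\bar w.
\]
This is at most $6\sqrt{\bar w}$ when $\sqrt{\bar w}\le1/6$. For larger $\bar w$, a loss of $6\sqrt{\bar w}>1$ is trivially guaranteed.

\medskip\noindent -- {\bf Part 4: The guarantees match.} Subdividing the battlefields while keeping $f_0$ fixed leaves $\Phi_A$ and $\Phi_B$ unchanged. So does subtracting $\min\{A_t,B_t\}$ from both budgets in each stage. By \eqref{eq:delta} these operations make $\varepsilon$ arbitrarily small, so Part 3 implies $\Phi_A+\Phi_B\le1$. For the reverse inequality it suffices to prove the following lemma.

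\begin{lemma}
For every $\theta\in(0,1)$, either $\Phi_A\ge\theta$ or $\Phi_B\ge1-\theta$.
\end{lemma}

\begin{proof}
Let $g$ be the nondecreasing rearrangement of $f_0$ on $[\theta-1,\theta]$. Complete its graph to a continuous monotone curve by adding vertical segments at the jumps, a downward ray at the left end, and an upward ray at the right end. Moving outward along this curve in the open first or third quadrant, the product of the coordinates increases continuously and strictly from $0$ to $\infty$. So for each $\xi>0$ there are unique points $(u_B,r_A)$ and $(-u_A,-r_B)$ on the curve, with $u_A,u_B,r_A,r_B>0$, such that
\[
u_Br_A=u_Ar_B=\xi.
\]
The four numbers are continuous and nondecreasing in $\xi$. Extend them to $\xi=0$ by taking limits.

The two points are opposite corners of a rectangle, which the curve divides into regions of areas
\[
d_A=\int_{-u_A}^{u_B}(r_A-g)=D_A(\theta+u_A,r_A),\qquad d_B=\int_{-u_A}^{u_B}(r_B+g)=D_B(1-\theta+u_B,r_B).
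\]
Since $\xi^2=(u_Ar_A)(u_Br_B)$,
\begin{equation}\label{eq:box}
d_A+d_B=(u_A+u_B)(r_A+r_B)=\big(\sqrt{u_Ar_A}+\sqrt{u_Br_B}\big)^2.
\end{equation}
Both areas are continuous in $\xi$. Both tend to infinity with $\xi$, because $r_A,r_B\ge\xi$ and $g$ is bounded. Take the least $\xi\ge0$ for which $d_A\ge h$ and $d_B\ge\ell$, and set
\[
G_A=\sqrt{d_A+\ell}-\Gamma_A\ge0,\qquad G_B=\sqrt{d_B+h}-\Gamma_B\ge0.
\]
If $r_A>0$ and $G_A\le\sqrt{u_Ar_A}$, then the choice $(m,r)=(\theta+u_A,r_A)$ in \eqref{eq:Phi} gives $\Phi_A\ge\theta$. The corresponding condition for $B$ gives $\Phi_B\ge1-\theta$. We show that one of the two conditions holds.

\smallskip\noindent\underline{\bf Case 1 ($\xi>0$):} Here $r_A,r_B>0$. By minimality, $d_A=h$ or $d_B=\ell$. In either event $\sqrt{d_A+\ell}+\sqrt{d_B+h}=\sqrt\rho+\sqrt{d_A+d_B}$. Using $\Gamma_A+\Gamma_B=\sqrt\rho$ and \eqref{eq:box}, we obtain $G_A+G_B=\sqrt{u_Ar_A}+\sqrt{u_Br_B}$. So one of the conditions holds.

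\smallskip\noindent\underline{\bf Case 2 ($\xi=0$):} One of $u_Ar_A$ and $u_Br_B$ vanishes, say the latter. Then \eqref{eq:box} gives $u_Ar_A=d_A+d_B\ge d_A+\ell\ge\rho>0$. Hence $r_A>0$ and $G_A\le\sqrt{u_Ar_A}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs of Corollaries \ref{cor:closed} and \ref{cor:marginal}}

When $\bs p=\bs0$ we have $D_A(m,r)=D_B(m,r)=mr$. Suppose $\ell>0$ and $\Gamma_A\sqrt\rho\le\ell$. The choice $(m,r)=(1,\ell)$ for $B$ gives $\Phi_B\ge1-\Gamma_A^2/\ell$, so $\Phi\le\Gamma_A^2/\ell$. This is an equality if $\Gamma_A=0$. Otherwise take $m=1$ and $r=\ell^2/\Gamma_A^2-\ell\ge h$ in \eqref{eq:Phi}. This gives
\[
\Phi\ge1-\frac{(\ell/\Gamma_A-\Gamma_A)^2}{r}=\frac{\Gamma_A^2}{\ell}.
\]
If this $r$ is zero, then $h=0$ and $\Gamma_A^2=\ell$, and letting $r\downarrow0$ in \eqref{eq:Phi} gives the same bound.

If the hypothesis of the first case fails, then $h>0$ and $\Gamma_B\sqrt\rho\le h$. The same argument with the players exchanged gives $\Phi_B=\Gamma_B^2/h$. This proves Corollary~\ref{cor:closed}.

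Under the hypotheses of Corollary~\ref{cor:marginal}, a small change in $A_t$ leaves $h$, $\ell$, the times $\tau_i$ and all swing sizes other than $\sigma_j$ unchanged. It changes $\sigma_j$ at rate $1$ if swing $j$ is upward, and at rate $-1$ if it is downward. By \eqref{eq:Gamma},
\[
\frac{\partial\Gamma_A}{\partial A_t}=-\frac{\partial\Gamma_B}{\partial A_t}=\frac1{2\sqrt{\sigma_j}}.
\]
The first case of Corollary~\ref{cor:closed} applies exactly when $\Gamma_A/\ell\le\Gamma_B/h$. Differentiating in each case gives the claim, and the two derivatives agree on the boundary. \qed

\section{Proofs of Theorem \ref{thm:realtime} and Corollary \ref{cor:onesided}}\label{app:realtime}

\noindent -- {\bf Part 1: The real-time stage.} The next lemma is a variational form of the multiplier method of \cite{Vu}. We give a direct proof.

\begin{lemma}\label{lem:Pi}
Let $R_A,R_B>0$, and let $f$ be constant on each battlefield. The real-time stage played from $f$ has value $\Pi(f)$.
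\end{lemma}

\begin{proof}
The probability in \eqref{eq:Pi} can be written in two ways:
\begin{equation}\label{eq:twoforms}
\mbb E\big(1-\lambda(V/\mu-f)_+\big)_+=1-\mbb E\big(1-\mu(U/\lambda+f)_+\big)_+.
\end{equation}
So $L_f$ is convex in $\lambda$ and concave in $\mu$, and it extends continuously to $L_f(0,\mu)=1-\mu R_B$.

Fix $\mu>0$. Let $A$ draw $V$, select some battlefields, and raise its lead per unit of value on each of them to at least $V/\mu$. This costs $(V/\mu-f)_+$ per unit of value. Maximizing the expected selected value subject to the budget $R_A$ is a fractional knapsack problem. It is solved by a threshold on this unit cost, and its optimum is
\[
\min_{\lambda\ge0}\Big\{\lambda R_A+\mbb E\int_0^1\big(1-\lambda(V/\mu-f)_+\big)_+\Big\}.
\]
Player $A$ fails to win a selected battlefield outright only if $y_{T,b}\ge w_bV/\mu$. Given $\bs y_T$, this has probability at most $\mu y_{T,b}/w_b$. The expected loss is thus at most $\mu R_B$, and $A$ guarantees $\inf_\lambda L_f(\lambda,\mu)$.

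Symmetrically, $B$ can hold $A$ to $\sup_\mu L_f(\lambda,\mu)$ for each $\lambda>0$. This is trivially true for $\lambda=0$ too. Values $\lambda>1/R_A$ give a larger $L_f$ than $\lambda=0$, so we may restrict $\lambda$ to the compact interval $[0,1/R_A]$. The two bounds then coincide by the minimax theorem for continuous convex--concave functions with one compact domain \cite{Sion}.
\end{proof}

\noindent -- {\bf Part 2: Leveling moves suffice.} For a state $f$, let $N_f(z)=|\{f>z\}|$ and $\varphi_f(z)=\int_0^zN_f$. The function $\varphi_f$ is concave. Write $f\succeq g$ if $\varphi_f\ge\varphi_g$ on $[0,\infty)$ and $\varphi_f\le\varphi_g$ on $(-\infty,0]$. Equivalently, $\int_JN_f\ge\int_JN_g$ for every bounded interval $J$ containing $0$. Note that $f\succeq g$ if and only if $-g\succeq-f$.

The integral in \eqref{eq:Pi} equals $\mbb E\,N_f(V/\mu-U/\lambda)$. The density of $V/\mu-U/\lambda$ is a trapezoid that is maximal at $0$, so its superlevel sets are intervals containing $0$. Hence $\Pi$ is monotone with respect to $\succeq$.

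\begin{lemma}\label{lem:level}
Let $f\succeq f'$ and $e>0$. Let $g\ge f'$ be a state with $\int(g-f')\le e$. Then $\Lambda_{e,m}f\succeq g$ for some $m\in(0,1]$.
\end{lemma}

\begin{proof}
Put $e_-=\int_{-\infty}^0(N_g-N_{f'})$ and $e_+=e-e_-\ge0$. Then
\begin{equation}\label{eq:phibounds}
\varphi_g\ge\varphi_f-e_-\ \text{ on }(-\infty,0],\qquad \varphi_g\le\varphi_f+e_+\ \text{ on }[0,\infty).
\end{equation}
Let $m\in[0,1]$ be the largest number with $\int_{-\infty}^0(m-N_f)_+\le e_-$. Then $m\ge N_f(0-)$.

If $m=0$, then $e_-=0$ and $N_f(0-)=0$. By \eqref{eq:phibounds}, $N_g(0-)=0$ as well. So $f\succeq g$, and any leveling move works.

Otherwise let $F=\Lambda_{e,m}f$. Its level $r$ solves $\int_{-\infty}^r(m-N_f)_+=e$, so $r\ge0$. We have $N_F=\max\{N_f,m\}$ below $r$, and $N_F=N_f$ above $r$.

Consider first $z\le0$. If $m=1$, then $\varphi_F(z)=z\le\varphi_g(z)$. If $m<1$, the constraint defining $m$ is tight. Let $z^*=\inf\{z:N_f(z)\le m\}$, which is finite and negative because $f$ is a step function. On $(-\infty,z^*]$ we have $\varphi_F=\varphi_f-e_-\le\varphi_g$. On $[z^*,0]$ we have $\varphi_F(z)=mz$. This lies below the concave function $\varphi_g$, since it does so at both endpoints.

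In both cases $mz\le\varphi_g(z)$ just to the left of $0$. Hence $N_g(0-)\le m$, and $\varphi_g(z)\le mz$ for $z\ge0$. On $[0,r]$ we therefore have $\varphi_F(z)=mz\ge\varphi_g(z)$. On $[r,\infty)$ we have $\varphi_F\ge\varphi_f+e_+\ge\varphi_g$.
\end{proof}

Define $\Psi_k=\Pi$ and $\Psi_{j-1}(f)=\operatorname{opt}_m\Psi_j(\Lambda_{e_j,m}f)$, so that $\Psi=\Psi_0(f_0)$. Suppose $\Psi_j$ is monotone and $e_j>0$. Lemma~\ref{lem:level} gives $\Psi_j(g)\le\Psi_{j-1}(f)$ whenever $f\succeq f'$ and $A$ can move from $f'$ to $g$ with budget $e_j$. Thus $\Psi_{j-1}$ is monotone, and no move does better than leveling. The case $e_j<0$ is symmetric, so by induction this holds for all $j$.

Consider the game with the reduced schedule, in which only $A$ moves in stage $j$ if $e_j>0$ and only $B$ moves if $e_j<0$. Let $A$ keep a virtual state as in Lemma~\ref{lem:strategy} and make nearly optimal leveling moves. The final virtual state then has $\Pi\ge\Psi$, up to an arbitrarily small loss. Each leveling move splits at most one new battlefield. By \eqref{eq:Pi}, altering a state on a set of measure $k\bar w$ changes $\Pi$ by at most $k\bar w$. So $A$ can force an actual state with $\Pi\ge\Psi-k\bar w$, again up to an arbitrarily small loss.

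\medskip\noindent -- {\bf Part 3: Undoing the reduction.} Player $A$ can simulate a strategy for the schedule after one operation in the schedule before it, with the same resulting leads. This is clear for deleted zeros and merged terms. Now let $0<b\le\min\{a,a'\}$.

For a triple $(a,-b,a')$, player $A$ first plays the fraction $a/(a-b+a')$ of its intended move. It then plays the remainder together with a copy of $B$'s move, at cost at most $a'$. For a triple $(-a,b,-a')$, it copies the fraction $b/a$ of $B$'s first move. The net effect is a move by $B$ of size at most $a-b+a'$.

Thus $A$ can force the same states under the net schedule $(A_t-B_t)_{t<T}$. In the original game, $A$ simulates the net schedule and keeps a backlog $\bs\beta\ge\bs0$, equal to the simulated lead minus the actual lead. We show that it can maintain $\|\bs\beta\|_1\le\delta'$.

Let $o_t=\min\{A_t,B_t\}$. In stage $t$, $A$ adds its simulated move, of size at most $A_t-o_t$, to $\bs\beta$. It pays off as much of $\bs\beta$ as $A_t$ permits, leaving at most $\delta'-o_t$. If $B_t>0$, it then treats the fraction $1-o_t/B_t$ of $\bs y_t$ as $B$'s simulated move. It adds the rest, of size at most $o_t$, to $\bs\beta$.

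In stage $T$ we may assume $\delta'<R_A$. Player $A$ pays off $\bs\beta$, and with probability $1-\delta'/R_A$ also plays the strategy of Lemma~\ref{lem:Pi} for the simulated state. It thereby guarantees $\Psi-k\bar w-\delta'/R_A$. The argument for $B$ is symmetric, which proves Theorem~\ref{thm:realtime}. \qed

\medskip For Corollary~\ref{cor:onesided}, note that the partial sums stay in $[0,P]$ throughout the reduction. So $e_1$ and $e_k$ are positive. If $k\ge3$, then $|e_1|\ge|e_2|$ and $|e_k|\ge|e_{k-1}|$. Some term of least absolute value is then interior, and a further operation applies. Hence the reduced schedule is $(P)$.

The constant state $P$ dominates, under $\succeq$, every nonnegative state with integral at most $P$. So $m_1=1$ is optimal, and by Lemma~\ref{lem:Pi}, $\Psi$ is the value of the one-sided game of \cite{CPAM}. Neither player's strategy splits a battlefield, so the term $k\bar w$ is absent. \qed

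\section{Sharpness of the overshoot term}\label{app:sharp}

Take $\bs p=\bs0$ and the budgets $(0,2),(1,0),(\delta,\delta)$, with $0<\delta\le1/48$. The overshoot is $\delta$, and we have $\rho=2$ and $\Phi=1/2$.

If $B$ allocates proportionally in stage $1$, the state after stage $2$ satisfies $f\ge-2$ and $\int(f+2)\le1$. For $s\ge0$ we have $(1-(s-f)_+)_+\le(f+2)/(s+2)$. By \eqref{eq:twoforms}, for every $\mu>0$,
\[
L_f(1,\mu)\le\delta-\mu\delta+\mbb E\,\frac1{2+V/\mu}\le\frac12+\delta-\mu\delta-\frac{\min\{1,1/\mu\}}{12}\le\frac12+\delta-\sqrt{\delta/3}.
\]
By Lemma~\ref{lem:Pi}, $B$ can therefore hold $A$ to $\Phi+\delta-\sqrt{\delta/3}$, however small $\bar w$ is. \qed

\end{document}
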